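# Safe Policy Improvement under Confounding Is Equivalent to Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when confounded observational data allow one to learn a policy that is both safe and optimal. Safe means no worse than a baseline, whatever the outcome distribution. Optimal means attaining the smallest worst-case regret permitted by the marginal sensitivity model. Existing methods reach this optimum by estimating a conditional quantile of the outcome. We prove that no method can avoid this task. Given black-box access to any safe learner that uses $n$ observations, we build from $O(n^2)$ observations a quantile regression that certifies the learner's own recommendations. The quadratic cost cannot be improved. It follows that safe and optimal learning is possible over an arbitrary model with bounded outcome densities if and only if a certain shattering dimension is finite. For convex models of binary outcomes, or of quantiles of continuous outcomes, this dimension gives the minimax rate up to logarithms and the parametric term. In particular, the $n^{-1/4}$ quantile rate assumed by doubly robust methods is necessary, up to logarithms, even when propensities are known.

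## 1 Introduction

Medical records and administrative databases are attractive sources for learning whom to treat. The people who chose the recorded treatments, however, usually knew things that the records omit. A policy fitted to such data may do more harm than the standard of care it replaces.

Kallus and Zhou (2018) set out two goals for this situation. Given a bound on the strength of confounding, the learned policy should be *safe*: it should do no worse than the baseline. It should also be *optimal*: no other policy in its class should have a smaller worst-case regret. They proved both properties at rate $n^{-1/2}$, with no model for the outcomes.

Their worst case ranges over weights that are normalized only on average. Dorn and Guo (2023) showed that such a set includes weights that the data rule out. The sharp worst case depends on a conditional quantile of the outcome, and later methods estimate that quantile. Any estimate gives a valid bound, so it serves as a *certificate* of safety. An accurate estimate gives the sharp bound.

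This leaves the original question open. Outcome modeling may be a feature of these particular methods, or it may be inherent in the problem. There are reasons to suspect the former. Without confounding, known propensities remove any need to model outcomes. Also, a choice between two policies is a single bit, while a quantile regression is a whole function.

We show that it is inherent, and we determine how much of it is needed.

1. **Every safe learner contains a quantile regression** (Theorem 1). A black-box reduction turns any safe learner into certificates for the policies it recommends. The guarantee holds distribution by distribution, with no restriction on the policy class. The sample size is squared, and this is optimal (Proposition 2).
2. **A necessary and sufficient condition** (Theorems 2 and 3). Safe and optimal learning over an outcome model is possible exactly when the model's *quantile dimension* is finite at every scale.
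3. **Rates for convex models** (Theorem 4). The dimension defines a critical radius $\kappa_n$. Up to logarithms and the parametric term, the minimax rate is $\kappa_n$ for binary outcomes and $\kappa_n^2$ for continuous outcomes. This holds for each convex class individually.

All proofs are in the appendix.

## 2 Problem Statement and Preliminaries

We observe independent copies of $O=(X,T,Y)$, where $T\in\{0,\dots,m-1\}$ and $Y=Y(T)$. Write $W=(X,T)$. The potential outcomes are losses in $[0,1]$. The baseline $\pi_0$ always assigns treatment $0$; any deterministic baseline takes this form after relabeling. Each treatment $t\ge1$ has a known additional cost $\lambda_t\in[-1,1]$.

We recode the control outcome $Y(0)$ as $1-Y(0)$, so that large outcomes count against intervening in every arm. The recoded outcomes lie in a closed set $\mathcal Y\subseteq[0,1]$. The regret of a policy $\pi$ against the baseline is
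$$R(\pi)=\mathbb E\sum_{t\ge1}\pi(t\mid X)\{Y(t)+Y(0)-1+\lambda_t\}.$$

Let $e_t(x)=\Pr(T=t\mid X=x)$. The marginal sensitivity model (Tan, 2006) requires the odds of $\Pr(T=t\mid X,Y(t))$ to be within a factor $\Gamma$ of the odds of $e_t(X)$. We fix $\Gamma>1$ and put
$$\tau=1/(1+\Gamma),\qquad \gamma=\Gamma-1/\Gamma .$$
The *sharp worst-case regret* $\overline R_P(\pi)$ is the supremum of $R(\pi)$ over full-data laws that satisfy this restriction and induce the observed law $P$.

**Assumption 1 (Overlap).** The propensities are known and $e_t(x)\ge\nu>0$.

Section 5.4 treats estimated propensities. Let $\mathcal P$ be the set of *all* observed laws with these propensities.

**Assumption 2 (Policy class).** The class $\Pi$ contains $\pi_0$. The sets $\{(t,x):\pi(t\mid x)>u\}$, for $\pi\in\Pi$ and $u\in\mathbb R$, have VC dimension at most $v$, where $v\ge2$.

An *outcome model* is a nonempty set $\mathcal F$ of conditional laws of $Y$ given $W$. Let $\mathcal P(\mathcal F)\subseteq\mathcal P$ contain the laws whose outcomes follow a member of $\mathcal F$. The law of $X$ is unrestricted.

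**Assumption 3 (Bounded densities).** The members of $\mathcal F$ have densities at most $M\ge2$ with respect to a fixed probability measure $\varrho$ on $\mathcal Y$.

For finite $\mathcal Y$ this always holds with $M=|\mathcal Y|$. Unless stated otherwise, positive constants $c,C$ depend only on $\Gamma,\nu,m$. We assume the usual measurability conditions throughout.

**Certificates.** Define the check loss and its excess risk by
$$\ell(y,q)=(\Gamma-1)(y-q)_++(1-\Gamma^{-1})(q-y)_+,$$
$$\mathcal E_P(q)=\mathbb E_P\,\ell(Y,q(W))-\min_{q'}\mathbb E_P\,\ell(Y,q'(W)).$$
Here $q$ and $q'$ are functions into $[0,1]$. The minimum is attained by the conditional $(1-\tau)$-quantile, which we call simply *the quantile*. Define the score
$$s_{\pi,q}(x,t,y)=\frac{|\pi(t\mid x)-\pi_0(t\mid x)|}{e_t(x)}\big\{y+(1-e_t(x))\,\ell(y,q(x,t))\big\}+\sum_{t'\ge1}\pi(t'\mid x)(\lambda_{t'}-1).$$
Its absolute value is at most $B=\Gamma/\nu$, and $B\ge2$. Let $S_P(\pi,q)=\mathbb E_P\,s_{\pi,q}(O)$. Let $\pi_{\rm u}$ be the policy that picks uniformly among the treatments $t\ge1$.

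The following restates the duality of Dorn and Guo (2023) and Dorn, Guo and Kallus (2021).

**Proposition 1 (Certificates).** For every $P\in\mathcal P$, $\pi$ and $q$,
$$0\le S_P(\pi,q)-\overline R_P(\pi)\le \mathcal E_P(q)/\nu,\qquad S_P(\pi_{\rm u},q)-\overline R_P(\pi_{\rm u})\ge (\nu/m)\,\mathcal E_P(q).$$
Moreover, one full-data law attains $\overline R_P(\pi)$ for all $\pi$ at once.

## 3 Related Work

**Policy learning.** Without confounding, regret of order $\sqrt{v/n}$ is attainable with known propensities (Kitagawa and Tetenov, 2018) or under a product-of-rates condition (Athey and Wager, 2021). Kallus and Zhou (2018) introduced the confounding-robust problem. Hess et al. (2025) optimize the sharp bound using estimated quantiles. Park, Lu and Yang (2026) take a similar approach to violations of principal ignorability.

**Sharp bounds from dual certificates.** The estimator of Dorn, Guo and Kallus (2021) remains valid when the quantile is misspecified. For continuous outcomes, their efficiency theorem requires a quantile error of $o(n^{-1/4})$. Ji, Lei and Spector (2023) and Ben-Michael (2025) use learned dual variables in other partially identified problems. These results give sufficient conditions for particular procedures. Ours give converses that cover all procedures. Such converses are not automatic: in identified problems, the conditions of standard doubly robust estimators can be weakened (Robins et al., 2008; Gu, 2026).

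**Learning from testing.** The closest precedents for Theorem 1 are Vadhan (2017) and Kothari and Livni (2018). They turn algorithms that distinguish structured from random labels into classifiers, using a hybrid argument and boosting. The latter reduction has cubic sample cost. Fitting a simulator until given tests cannot tell it from reality follows Trevisan, Tulsiani and Vadhan (2009) and Gopalan et al. (2023). Our new step is a variance bound that brings the cost down to quadratic. That a risk can be assessed with about the square root of the data needed for learning is known from Kong and Valiant (2018). Lee and Barber (2021) exploit repeated covariate values as we do in Proposition 2.

**Other tools.** Our lower bound on rates uses the moment matching method of Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Our upper bounds use results of Alon et al. (2021) and Mendelson and Vershynin (2003).

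## 4 Extracting Certificates from a Safe Learner

A learner $A$ maps $n$ observations, and possibly a random seed, to a policy $\hat\pi$ and a claimed regret bound $\hat r\in[-2,2]$. A learner that only claims to do no harm has $\hat r=0$.

**Definition 1.** The learner is *$\delta$-safe* if $\mathbb E_Q(\overline R_Q(\hat\pi)-\hat r)_+\le\delta$ for every $Q\in\mathcal P$.

By Proposition 1, this is the same as requiring the guarantee for the true regret under every admissible form of confounding. The improvement bound of Kallus and Zhou is of this kind, with $\delta=O(n^{-1/2})$. A claim that fails with probability at most $\delta/4$ is also $\delta$-safe.

Our reduction maintains a simulator of the outcomes. The learner must be safe on simulated data, and there the simulator's quantile is an exact certificate. Suppose this quantile fails to certify what the learner does on real data. Then either the learner behaves differently on the two kinds of data, or the score has different means on them. Either difference gives a direction in which to improve the simulator.

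**Algorithm 1.** Fix a number of rounds $J$ and let $\eta=(6B)^{-1}\min\{1,\sqrt{n\log M/J}\}$. Start from the density $f_1\equiv1$ with respect to $\varrho$. For $j=1,\dots,J$:

1. Let $q_j$ be the quantile of $f_j$. Take fresh data blocks $D_1,D_2,D_3$ of sizes $n,n,2n$.
2. For a possible output $a=(\pi,r)$, let $\hat g(a)$ be the average of $s_{\pi,q_j}-r$ over $D_1$. Let $\hat g'(a)$ be the same average with each outcome integrated out under $f_j$. Put $\chi(a)=\mathbf 1\{\hat g(a)>0\}$ and $U(a)=\chi(a)\hat g'(a)$.
3. Build $n$ hybrid samples, independently given $D_3$. For each one:
   - draw $\alpha$ uniformly from $[0,1]$, and draw $n-1$ members of $D_3$ without replacement;
   - keep each outcome with probability $\alpha$, and otherwise redraw it from $f_j$;
   - draw a uniform insertion position and a seed for $A$.
4. For an observation $o$, insert $o$ into each hybrid and run $A$. Let $h(o)$ be the average of $U$ over the $n$ outputs.
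5. Let $a=(\pi,r)=A(D_2)$ and $z=h+\chi(a)s_{\pi,q_j}/n$. Set $f_{j+1}(y\mid w)\propto f_j(y\mid w)e^{\eta z(w,y)}$.

Return $\hat q=q_j$ for a uniformly random $j\le J$.

**Theorem 1 (Every safe learner can be certified).** Suppose Assumption 1 holds and $A$ is $\delta$-safe. Let $P\in\mathcal P$ have conditional outcome densities at most $M$ with respect to $\varrho$. Run Algorithm 1 on $N=4nJ$ observations from $P$. Let $(\hat\pi,\hat r)$ be the output of $A$ on an independent sample from $P$. Then
$$\mathbb E\big(S_P(\hat\pi,\hat q)-\hat r\big)_+\le\delta+\frac{3B}{\sqrt n}+26B\,n\sqrt{\frac{\log M}{N}}.$$
If $\mathcal Y$ is finite, $\hat q$ can be built and evaluated with $\mathrm{poly}(N,|\mathcal Y|,m)$ calls to $A$, policy evaluations and arithmetic operations.

Whatever reasoning a safe learner uses, its claims can therefore be backed by an explicit quantile regression and checked by a held-out average. Nothing is assumed about how the outcomes depend on the covariates.

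The proof uses only two properties of the sensitivity model: the score is bounded, and each outcome law has a certificate that makes the bound exact. It applies unchanged to other partially identified problems with these two properties.

## 5 Learnability and Minimax Rates

We now require safety everywhere and optimality on a model. Define
$$\mathrm{Reg}_n(\mathcal F)=\sup_{\Pi,\lambda}\ \inf_{\hat\pi}\Big\{\sup_{Q\in\mathcal P}\mathbb E_Q\,\overline R_Q(\hat\pi)_++\sup_{P\in\mathcal P(\mathcal F)}\mathbb E_P\big[\overline R_P(\hat\pi)-\inf_{\pi\in\Pi}\overline R_P(\pi)\big]\Big\}.$$
The outer supremum is over costs and over classes satisfying Assumption 2. The infimum is over $\Pi$-valued learners that use $n$ observations. These learners only choose a policy and need not report a bound. The minimax risk of quantile regression is
$$\mathrm{QR}_n(\mathcal F)=\inf_{\hat q}\sup_{P\in\mathcal P(\mathcal F)}\mathbb E\,\mathcal E_P(\hat q).$$
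Assumptions 1–3 hold throughout this section, and $n\ge2$.

### 5.1 Equivalence with quantile regression

**Theorem 2 (Equivalence).** For every outcome model and all $n,N$,
$$\mathrm{Reg}_{2n}\le C\big(\sqrt{v/n}+\mathrm{QR}_n\big),$$
$$\mathrm{QR}_N\le C\Big(\mathrm{Reg}_n\log\big(2+1/\mathrm{Reg}_n\big)+\frac1{\sqrt n}+n\sqrt{\frac{\log M}N}\Big).$$

The first inequality is the familiar direction. It is attained by fitting $\hat q$ on half of the data and minimizing the average score on the other half. The expected harm of this learner is at most $C\sqrt{v/n}$ even when the model is wrong. The second inequality is the converse.

### 5.2 A necessary and sufficient condition

For $f\in\mathcal F$, let $\bar f(u\mid w)$ be the probability that $Y>u$ given $W=w$.

**Definition 2.** Pairs $(w_1,y_1),\dots,(w_k,y_k)$, with $y_i\in[0,1]$, are *$b$-shattered* if for every $\sigma\in\{-,+\}^k$ some $f\in\mathcal F$ satisfies
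$$\bar f(y_i+b\mid w_i)\ge\tau+b\ \text{ when }\sigma_i=+,\qquad \bar f(y_i-b\mid w_i)\le\tau-b\ \text{ when }\sigma_i=-.$$
The *quantile dimension* $K(b)$ is the supremum of such $k$.

The dimension counts the points at which the model can freely place the quantile clearly above or clearly below a threshold. Other kinds of flexibility do not count.

**Theorem 3 (Characterization).** For every $b>0$,
$$\mathrm{QR}_n\le C\big(b+\sqrt{K(b)/n}\,\log n\big),$$
and $\mathrm{QR}_n\ge cb^2$ whenever $K(b)\ge8n\log M$. Consequently, the following are equivalent:

1. $\mathrm{Reg}_n(\mathcal F)\to0$;
2. $\mathrm{QR}_n(\mathcal F)\to0$;
3. $K(b)<\infty$ for every $b>0$.

Consider binary outcomes on an infinite covariate space. The unrestricted model has infinite dimension. So the guarantee of Kallus and Zhou, which is uniform over all outcome laws, cannot be extended to the sharp regret by any learner at any rate. In contrast, suppose the adverse event always has conditional probability at most $\tau$. Then $K\equiv0$, and the rate $\sqrt{v/n}$ is attainable with no further assumption.

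At fixed accuracy and fixed $M$, Theorems 2 and 3 place the required sample size between orders $\sqrt K$ and $K\log^2K$, with $K$ evaluated at suitable scales. The lower end is attained.

**Proposition 2 (The quadratic cost is necessary).** Let $m=2$ and $\mathcal Y=\{0,1\}$, and let $X$ take $K$ values. Let $\mathcal F$ state that the recoded control outcome is $1$ and that the treated outcome is a deterministic function of $X$. Then
$$\mathrm{Reg}_n\le C\big(\sqrt{v/n}+\sqrt K/n\big),\qquad \mathrm{QR}_N\ge c\quad\text{for }N\le K/8.$$

Taking $K=8N$ shows that the last term of Theorem 1 cannot be replaced by one that vanishes along some sequence $N=o(n^2)$.

### 5.3 Minimax rates for convex models

For convex models this gap closes. We consider the two kinds of outcomes studied by Dorn, Guo and Kallus (2021). In both, the arms are restricted separately.

- **Binary outcomes ($p=1$).** Here $\mathcal Y=\{0,1\}$. The model contains all laws whose regression function in arm $t$ lies in a given convex class, for each $t$.
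- **Continuous outcomes ($p=2$).** Here $\mathcal Y=[0,1]$. The model contains all laws with Lebesgue densities in $[1/M,M]$ whose quantile in arm $t$ lies in a given convex class of functions into $[1/4,3/4]$, for each $t$. We take $M\ge3/\tau$ and let constants depend on $M$.

Define the critical radius
$$\kappa_n=\sup_{b>0}\min\big\{b,\sqrt{K(b)/n}\big\}.$$

**Theorem 4 (Minimax rate).** For every model of either kind,
$$c\,\frac{\kappa_n^p}{\log^pn}-\frac C{\sqrt n}\ \le\ \mathrm{Reg}_n(\mathcal F)\ \le\ C\Big(\kappa_n^p\log n+\sqrt{\frac vn}\Big).$$
The lower bound holds for a class of two policies, even if safety outside the model is not required.

For example, take the functions on $[0,1]^d$ with $s$-Hölder norm at most $2$ and values in the allowed range. Then $K(b)\asymp b^{-d/s}$ for small $b$, so $\kappa_n\asymp n^{-s/(2s+d)}$.

- With binary outcomes, no finite smoothness restores the rate $n^{-1/2}$, however close $\Gamma$ is to one.
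- With continuous outcomes, that rate is available up to logarithms exactly when $s\ge d/2$. The threshold $d/4$, which higher-order estimators reach for average treatment effects, is unattainable here.

For any convex continuous model, the rate is $n^{-1/2}$ up to logarithms exactly when $\kappa_n$ is at most $n^{-1/4}$ up to logarithms.

This bears on a question of Kallus and Zhou, who asked for guarantees with multiplicative nuisance bias. For the sharp regret, a remainder that is only a product with the propensity error is impossible. That error is zero in Theorem 4, and the quantile term remains.

### 5.4 Estimated propensities

The lower bounds continue to hold when the propensities are unknown. For the upper bounds, let $\hat e\in[\nu,1]$ be fitted on separate data, and put $\epsilon_e=\mathbb E|1/\hat e_T(X)-1/e_T(X)|$.

Using $\hat e$ changes the mean of any score by at most $\Gamma\epsilon_e$, whatever the outcome law. The upper bounds on regret therefore increase by at most $C\epsilon_e$. The bound of Theorem 1 increases by at most $2\Gamma\epsilon_e$. Its proof invokes safety only at laws that share the distribution of $W$ with $P$, so it also covers learners that rely on a propensity model.

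## 6 Conclusion

Under bounded confounding with known propensities, safety needs no outcome model, but safety together with optimality does. What must be learnable is exactly one conditional quantile. Methods built on dual certificates are complete up to a quadratic change in sample size, and they are nearly rate-optimal on the convex models above.

We have not determined the exact logarithmic factors, or the exact rates for nonconvex models. Our lower bound for continuous outcomes uses densities with a jump, so smoothness in the outcome may permit faster rates.

## Appendix

### A Proofs for certificates

**Proof of Proposition 1.** By Bayes' rule, the sensitivity model says that the law of $Y(t)$ given $(X=x,T\ne t)$ has likelihood ratio in $[1/\Gamma,\Gamma]$ relative to its law given $(X=x,T=t)$. The largest mean of such a law is
$$\min_q\mathbb E[Y+\ell(Y,q)\mid X=x,T=t]$$
(Dorn, Guo and Kallus, 2021, Section 3.2).

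These laws can be chosen separately for each $(x,t)$, by making the potential outcomes independent given $(X,T)$. Every $Y(t)$ enters $R(\pi)$ with the nonnegative coefficient $|\pi(t\mid X)-\pi_0(t\mid X)|$. Hence one choice is worst for all policies, and $\overline R_P(\pi)=S_P(\pi,q^*)$ at the true quantile $q^*$.

The difference $S_P(\pi,q)-\overline R_P(\pi)$ is then the mean of the conditional excess check loss, weighted by $|\pi-\pi_0|(1-e_T)/e_T$. This weight lies in $[0,1/\nu]$. For $\pi_{\rm u}$ it is at least $\nu/m$. ∎

The next lemma is the source of the quadratic cost. Averaging over subsets of a sample only twice as large reduces the influence of one observation to order $n^{-1/2}$. We write $Ph$ for $\int h\,dP$.

**Lemma 1.** Let $V$ be a symmetric function of $n$ observations with $|V|\le V_0$. For $\alpha\in[0,1)$, let $O_1,\dots,O_{2n}$ be independent draws from $P_\alpha=\alpha P+(1-\alpha)Q$. Let $H_\alpha(o)$ be the average of $V(o,O_I)$ over subsets $I$ of size $n-1$. Then
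$$\mathbb E\operatorname{Var}_{o\sim Q}H_\alpha(o)\le \frac{V_0^2}{n(1-\alpha)}.$$

*Proof.* Let $V_k$ be the order-$k$ kernel in the Hoeffding decomposition of $V$ under $P_\alpha^n$. Orthogonality gives $\sum_{k\ge1}\binom nk\|V_k\|_2^2\le V_0^2$. Collecting the terms that involve $o$,
$$H_\alpha(o)-P_\alpha H_\alpha=\sum_{k=1}^n\frac{\binom{n-1}{k-1}}{\binom{2n}{k-1}}\sum_{|I|=k-1}V_k(o,O_I).$$
These terms are orthogonal when $o\sim P_\alpha$. Also $\binom{n-1}{k-1}=\frac kn\binom nk$ and $\binom{n-1}{k-1}/\binom{2n}{k-1}\le2^{1-k}$. Therefore
$$\mathbb E\,P_\alpha(H_\alpha-P_\alpha H_\alpha)^2=\sum_k\frac{\binom{n-1}{k-1}^2}{\binom{2n}{k-1}}\|V_k\|_2^2\le\sum_k\frac{k2^{1-k}}n\binom nk\|V_k\|_2^2\le\frac{V_0^2}n.$$
The claim follows because $Q\le P_\alpha/(1-\alpha)$. ∎

**Proof of Theorem 1.** The left side is at most $2B$, so we may assume $J\ge n\log M$.

Condition on the rounds before $j$. Let $Q$ have the same law of $W$ as $P$, and outcome law $f_j$. Then $Q\in\mathcal P$. For $a=(\pi,r)$, put
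$$g(a)=S_P(\pi,q_j)-r,\qquad g'(a)=S_Q(\pi,q_j)-r=\overline R_Q(\pi)-r.$$
The last equality holds because $q_j$ is the quantile of $Q$. For each fixed $a$, the estimates $\hat g(a)$ and $\hat g'(a)$ have mean absolute error at most $B/\sqrt n$.

Let $a$ and $a'$ be outputs of $A$ on samples from $P$ and from $Q$, both independent of $D_1$. Put $G_j=\mathbb E\,g(a)_+$. We must bound the expected average of the $G_j$.

*Step 1: the mean of the update.* Fix $D_1$. Let $V(o_1,\dots,o_n)$ be the mean of $U(A(o_1,\dots,o_n))$ over a random ordering and a random seed. It is symmetric and bounded by $2B$.

Keeping each outcome of $D_3$ with probability $\alpha$, and otherwise redrawing it, produces an independent sample from $P_\alpha$. So the mean of $h$ given $D_1,D_3$ is
$$\bar h=\int_0^1\mathbb E[H_\alpha\mid D_1,D_3]\,d\alpha .$$
Since $\frac d{d\alpha}P_\alpha^nV=n\,\big((P-Q)\otimes P_\alpha^{n-1}\big)V$, we obtain
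$$n\,\mathbb E[(P-Q)h\mid D_1]=P^nV-Q^nV.$$
Adding the second part of $z$ and averaging over $D_1$,
$$n\,\mathbb E(P-Q)z=\mathbb E\,\chi(a)\hat g'(a)-\mathbb E\,\chi(a')\hat g'(a')+\mathbb E\,\chi(a)\{g(a)-g'(a)\}.$$

Safety at $Q$ gives $\mathbb E\,\chi(a')\hat g'(a')\le\delta+B/\sqrt n$. The other two terms sum to at least $\mathbb E\,\chi(a)g(a)-B/\sqrt n$. Finally, $\chi g\ge g_+-|\hat g-g|$. Hence
$$n\,\mathbb E(P-Q)z\ge G_j-\delta-3B/\sqrt n.\tag{1}$$

*Step 2: its variance.* By Jensen's inequality, Minkowski's inequality and Lemma 1,
$$(\mathbb E\operatorname{Var}_Q\bar h)^{1/2}\le\int_0^1\frac{2B\,d\alpha}{\sqrt{n(1-\alpha)}}=\frac{4B}{\sqrt n}.$$
Given $D_1,D_3$, the function $h$ averages $n$ independent terms with mean $\bar h$, each bounded by $2B$. So $\mathbb E\operatorname{Var}_Qh\le20B^2/n$. The second part of $z$ is bounded by $B/n$, which gives
$$\mathbb E\operatorname{Var}_Qz\le42B^2/n.\tag{2}$$

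*Step 3: a potential.* Let $f$ be the outcome density of $P$, and let $\Phi_j=P\log(f/f_j)$. This is an average Kullback–Leibler divergence, so $\Phi_j\ge0$. Also $\Phi_1\le\log M$.

We have $|z|\le3B$ and $6B\eta\le1$. Apply $e^u\le1+u+u^2$, valid for $u\le1$, to $u=\eta(z-\mathbb E_Q[z\mid W])$. This gives
$$\Phi_j-\Phi_{j+1}=\eta Pz-\mathbb E_W\log\mathbb E_Q[e^{\eta z}\mid W]\ge\eta(P-Q)z-\eta^2\operatorname{Var}_Qz.$$
Take expectations, sum over $j$, and use (1) and (2):
$$\frac1J\sum_j\mathbb E\,G_j\le\delta+\frac{3B}{\sqrt n}+\frac{n\log M}{\eta J}+42\eta B^2=\delta+\frac{3B}{\sqrt n}+13B\sqrt{\frac{n\log M}J}.$$
Substituting $J=N/(4n)$ proves the bound.

For the running time, store from each round the hybrids, the output $A(D_2)$, and the values of $f_j$ and $q_j$ on $D_1$. Then $f_j(\cdot\mid w)$ can be evaluated at any $w$ with at most $nj|\mathcal Y|$ calls to $A$, without recursion. Each round needs this at $3n$ points. ∎

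### B Proofs for the characterization

**Proof of Theorem 2.** Fit $\hat q$ on $n$ observations. Let $\hat S(\pi)$ be the average of $s_{\pi,\hat q}$ over the other $n$. Let $\hat\pi$ minimize $\hat S$, to arbitrary precision, and let $\Delta=\sup_\pi|\hat S(\pi)-S_P(\pi,\hat q)|$.

The score is a linear combination of the $\pi(t\mid x)$, $t\ge1$, with bounded coefficients that do not depend on $\pi$. Also $\pi(t\mid x)=\int_0^1\mathbf 1\{\pi(t\mid x)>u\}\,du$. The maximal inequality for VC classes therefore gives $\mathbb E\Delta\le C\sqrt{v/n}$.

Since $\hat S(\pi_0)=0$, Proposition 1 gives, for every $P\in\mathcal P$,
$$\overline R_P(\hat\pi)\le\hat S(\hat\pi)+\Delta\le\Delta,\qquad \overline R_P(\hat\pi)-\inf_\Pi\overline R_P\le2\Delta+\mathcal E_P(\hat q)/\nu.$$
This proves the first inequality.

For the second, we may assume $\mathrm{Reg}_n<1$, because $\mathrm{QR}_N\le\Gamma$. Take $\epsilon\in(\mathrm{Reg}_n,1)$ and $\Pi=\{\pi_0,\pi_{\rm u}\}$, which satisfies Assumption 2. Let $\theta_Q\in[-1,1]$ be $\overline R_Q(\pi_{\rm u})$ at zero cost. With a common cost $\lambda$, it becomes $\theta_Q+\lambda$.

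Let $G=\lceil1/\epsilon\rceil$. For each of the $G$ costs $\lambda=-1+2k/G$, $1\le k\le G$, take a learner whose harm and excess regret are at most $\epsilon$. Run them all on one sample and set
$$\hat r=-1+\frac2G\,\#\{\text{learners that return }\pi_0\}.$$
If each returned $\pi_0$ exactly when $\theta_Q+\lambda>0$, we would have $|\hat r-\theta_Q|\le2/G$.

Under any $Q\in\mathcal P$, wrongly returning $\pi_{\rm u}$ has probability at most $\min\{1,\epsilon/|\theta_Q+\lambda|\}$. On $\mathcal P(\mathcal F)$ the same bound holds for wrongly returning $\pi_0$. Sum over the grid and put $\delta=C\epsilon\log(2+1/\epsilon)$. Then
$$\mathbb E_Q(\theta_Q-\hat r)_+\le\delta\ \text{ on }\mathcal P,\qquad \mathbb E_P(\hat r-\theta_P)_+\le\delta\ \text{ on }\mathcal P(\mathcal F).$$

Thus $(\pi_{\rm u},\hat r)$ is a $\delta$-safe learner at zero cost. Apply Theorem 1 with $J=\lfloor N/(4n)\rfloor$; the claim is trivial if $N<4n$. By Proposition 1,
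$$\frac\nu m\,\mathbb E\,\mathcal E_P(\hat q)\le\mathbb E(S_P(\pi_{\rm u},\hat q)-\hat r)_++\mathbb E(\hat r-\theta_P)_+\le2\delta+\frac C{\sqrt n}+Cn\sqrt{\frac{\log M}N}.$$
Let $\epsilon$ decrease to $\mathrm{Reg}_n$. ∎

**Proof of Theorem 3.** For $\phi,u\in[0,1]$, define the classification loss
$$\ell_u(y,\phi)=(\Gamma-1)(1-\phi)\mathbf 1\{y>u\}+(1-\Gamma^{-1})\phi\,\mathbf 1\{y\le u\}.$$
Then $\ell(y,q)=\int_0^1\ell_u(y,\mathbf 1\{q>u\})\,du$, and
$$\mathbb E[\ell_u(Y,\phi)\mid W=w]=(\Gamma-1)\bar f(u\mid w)-\gamma\phi\,\{\bar f(u\mid w)-\tau\}.\tag{3}$$
So the best choice is $\phi=\mathbf 1\{\bar f>\tau\}$, and the opposite choice costs an extra $\gamma|\bar f-\tau|$.

*Upper bound.* Each $f$ defines a partial labeling of the pairs $(w,u)$. The label is $1$ if $\bar f(u+b\mid w)\ge\tau+b$, is $0$ if $\bar f(u-b\mid w)\le\tau-b$, and is undefined otherwise. These partial labelings have VC dimension $K(b)$.

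We use the disambiguation theorem of Alon et al. (2021): on any $n\ge2$ points, a class of partial labelings of VC dimension $K$ can be extended by a family of at most $\exp(CK\log^2n)$ total labelings.

Attach independent uniform thresholds $u_i$ to the observations, and take such a family on the points $(W_i,u_i)$. One member agrees with the best choice wherever the true partial labeling is defined.

For each $w$, monotonicity of $\bar f$ shows that the undefined thresholds with $|\bar f-\tau|\ge b$ have total length at most $2b$. So that member has expected average excess loss at most $3\gamma b$. Predicting the observations in order by exponential weights over the family adds at most $C\sqrt{K(b)/n}\,\log n$.

To obtain a function, pick $j$ uniformly from $\{1,\dots,n\}$. Let $\phi(w,u)$ be the weighted prediction at step $j$ when the $j$th point is replaced by $(w,u)$. This prediction does not use $Y_j$. Its expected excess risk therefore equals the expected average excess loss above.

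Finally, put $\hat q(w)=\int_0^1\phi(w,u)\,du$. Since $\bar f$ is nonincreasing, (3) shows that replacing $\phi$ by $\mathbf 1\{\hat q>u\}$ does not increase the risk.

*Lower bound.* Take $k\ge8n\log M$ shattered pairs, with $w_i=(x_i,t_i)$. The $w_i$ are distinct, by monotonicity of $\bar f$. Let $X=x_I$ for a uniform index $I$, so that $\Pr(W=w_i)\ge\nu/k$. Draw $\sigma$ uniformly and use the corresponding outcome law.

Comparison with the law under which $Y\sim\varrho$ shows that the data carry at most $n\log M\le k/8$ nats of information about $\sigma$. Guess $\sigma_i=+$ when $\hat q(w_i)>y_i$. By Fano's inequality for independent bits, the expected fraction of wrong guesses is at least $1/4$.

By (3), each wrong guess costs at least $\gamma b^2$ in conditional excess loss. Hence $\mathrm{QR}_n\ge\nu\gamma b^2/4$.

The two bounds show that conditions 2 and 3 are equivalent. Theorem 2, with $N=n^3$, shows that conditions 1 and 2 are equivalent. ∎

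**Proof of Proposition 2.** The $K$ treated cells, with thresholds $1/2$, are $\tau$-shattered. Theorem 3 gives the lower bound.

For the upper bound, draw $n'\sim\mathrm{Poisson}(n/2)$. Return $\pi_0$ if $n'>n$. Also return $\pi_0$ if the first $n'$ observations contain a *conflict*: two treated units with equal covariates and different outcomes. Otherwise, minimize the inverse-propensity estimate of
$$R^\circ(\pi)=\mathbb E\,\pi(1\mid X)\{\mu(X)+\lambda_1\},\qquad \mu(x)=\mathbb E[Y\mid X=x,T=1].$$
On the model there are no conflicts and $\overline R=R^\circ$. So the excess regret is at most $C\sqrt{v/n}$.

For general $Q$, let $\zeta=\mathbb E\min(\mu,1-\mu)$. The recoded control outcome is at most $1$, so $\overline R_Q\le R^\circ+\Gamma\zeta$. The expected harm is therefore at most $C\sqrt{v/n}+\Gamma\zeta\Pr(\text{no conflict})$, where the probability refers to the Poisson sample.

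The counts of treated zeros and ones at $x$ are independent Poisson variables. Each has mean at least $u_x=(n\nu/2)\Pr(X=x)\min\{\mu(x),1-\mu(x)\}$. We have
$$-\log\{1-(1-e^{-u})^2\}\ge c\,u^2/(1+u),$$
and the right side is convex. With $Z=\sum_xu_x=n\nu\zeta/2$, it follows that
$$\zeta\Pr(\text{no conflict})\le\frac{2Z}{n\nu}\exp\Big(-\frac{cZ^2}{K+Z}\Big)\le \frac{C\sqrt K}n.\qquad∎$$

### C Proof of Theorem 4

**Upper bound.** Every $b>\kappa_n$ satisfies $K(b)\le n\kappa_n^2$. Also $\kappa_{\lfloor n/2\rfloor}\le2\kappa_n$. For $p=1$, the bound now follows from Theorems 2 and 3.

For $p=2$, let $\mathrm{fat}(b)$ be the fat-shattering dimension of the class of quantile functions of $w$. This is the largest number of points at which the functions realize every sign pattern, with margin $b$, around some thresholds. The lower bound on the densities gives $\mathrm{fat}(b)\le K(b/(M+1))$.

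Mendelson and Vershynin (2003) show that a class bounded by one has an $\epsilon$-net of size at most $(2/\epsilon)^{C\,\mathrm{fat}(c\epsilon)}$ in $L_2$ of any probability measure, for $0<\epsilon<1$. Take $\epsilon=C'(\kappa_n+1/n)$ with $C'$ large; if $\epsilon\ge1$, a single function is a net. We obtain a net $\mathcal N$ on $W_1,\dots,W_n$ with $\log|\mathcal N|\le Cn\kappa_n^2\log n$.

Condition on the $W_i$. Let $q^*$ be the true quantile, and let $q^\circ\in\mathcal N$ be within $\epsilon$ of it. Put
$$d_i(q)=\ell(Y_i,q(W_i))-\ell(Y_i,q^*(W_i)).$$
By (3) and the density bounds, $\mathbb E\,d_i(q)$ is within constant factors of $(q-q^*)^2(W_i)$. Also $|d_i(q)|\le\Gamma|q-q^*|(W_i)$. So, for a small constant $\eta$,
$$\mathbb E\,e^{-\eta d_i(q)}\le1-\tfrac\eta2\,\mathbb E\,d_i(q).$$

Let $\omega_i$ be the exponential weights on $\mathcal N$ before step $i$, computed from the check loss at rate $\eta$. Telescoping gives
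$$\sum_i-\log\sum_q\omega_i(q)e^{-\eta d_i(q)}\le\log|\mathcal N|+\eta\sum_id_i(q^\circ).$$
Use $-\log u\ge1-u$ and take expectations. The expected average excess loss of the weights is at most $C(\log|\mathcal N|/n+\epsilon^2)$.

By convexity of $\ell$, the same bound holds for the weighted mean prediction. Insert the test point at a random step, as in the proof of Theorem 3. This gives $\mathrm{QR}_n\le C(\kappa_n^2\log n+n^{-2})$, and Theorem 2 completes the bound.

**Lower bound.** We may assume that $\kappa_n>0$ and that $n$ exceeds a constant. Choose $b$ with $\min\{b,\sqrt{K(b)/n}\}\ge\kappa_n/2$. Some arm $t$ contains $k=\min\{n,\lceil K(b)/m\rceil\}$ shattered points $x_i$, with thresholds $y_i$. Let $X$ be uniform on them, and fix the outcome laws of the other arms. Put
$$\beta=\min\{b,\ \tau/8,\ \sqrt{k/n}\}\ \ge\ c\kappa_n.$$

*Step 1: a submodel indexed by $u\in[-\beta,\beta]^k$.* Suppose a convex subset of $\mathbb R^k$ contains, for each sign pattern $\sigma$, a point $z$ with $\sigma_iz_i\ge b$ for all $i$. Then it contains $[-b,b]^k$. To see this, compare the support function of the cube with that of the hull of these points.

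For $p=1$, the model thus allows $Y\sim\mathrm{Bernoulli}(\tau+u_i)$ at $(x_i,t)$, for all $i$ at once. By (3), the minimal conditional check loss is an affine function of $u_i$ minus $\gamma(u_i)_+$.

For $p=2$, the model allows any quantiles in the intervals $[y_i-b,y_i+b]$. At $(x_i,t)$, use the density that is uniform on each of four intervals, with these masses:

| Interval | $[0,y_i-\beta)$ | $[y_i-\beta,y_i]$ | $(y_i,y_i+\beta]$ | $(y_i+\beta,1]$ |
|---|---|---|---|---|
| Mass | $1-\tau-\beta-u_i$ | $\beta$ | $2\beta$ | $\tau-2\beta+u_i$ |

This density lies in $[1/M,M]$. Its quantile is $y_i+u_i$ if $u_i\le0$, and $y_i+u_i/2$ otherwise. At other covariate values, use a density that is constant on each side of the required quantile. By (3), the minimal conditional check loss at $(x_i,t)$ is an affine function of $u_i$ plus $\gamma\{(u_i)_+^2/4-u_i^2/2\}$.

In both cases, the value of $\overline R(\pi_{\rm u})$ at zero cost is
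$$\theta(u)=\frac1k\sum_i\big\{\psi_i(u_i)+(-1)^p\rho_i\,(u_i)_+^p\big\}.$$
Here each $\psi_i$ is a polynomial of degree at most two, $\rho_i\in[c,C]$, and each summand is $C$-Lipschitz.

*Step 2: two priors.* Let $L=\lceil\log n\rceil\ge2$. For $p\in\{1,2\}$, the error of best uniform approximation of $\xi_+^p$ on $[-1,1]$ by polynomials of degree $L$ is at least $cL^{-p}$ (Timan, 1963, Chapter 7). By Hahn–Banach duality, there are two probability measures on $[-1,1]$ whose moments agree through order $L$ and whose means of $\xi_+^p$ differ by at least $cL^{-p}$.

Set $u_i=\beta\xi_i$, with the $\xi_i$ drawn independently from one measure or from the other. The two prior means of $\theta$ differ by some $2\Delta\ge c\beta^p/L^p$. Under either prior, $\operatorname{Var}\theta\le C\beta^2/k\le C/n$.

*Step 3: the data do not distinguish the priors.* Give the learner a $\mathrm{Poisson}(2n)$ sample, which has at least $n$ observations with probability $1-o(1)$. The cells are now independent.

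Let $\Lambda_\xi$ be the likelihood ratio in cell $(x_i,t)$ between $u_i=\beta\xi$ and $u_i=0$. For a single observation, two such ratios have inner product $1+\iota\beta^2\xi\xi'$ under $u_i=0$, for some $\iota\le C$. Hence
$$\mathbb E_0\Lambda_\xi\Lambda_{\xi'}=e^{\omega\xi\xi'},\qquad 0\le\omega\le2\iota n\beta^2/k\le C.$$
Expand the exponential and use the matching moments. The squared $L_2$ distance between the two mixture likelihood ratios is at most $4\sum_{j>L}\omega^j/j!$. This is smaller than any power of $1/n$. There are $k\le n$ cells, so the total variation distance between the two mixtures tends to zero.

*Step 4: the decision.* Take $\Pi=\{\pi_0,\pi_{\rm u}\}$. Let the common cost be minus the midpoint of the two prior means of $\theta$.

Suppose $\Delta\ge C/\sqrt n$ with $C$ large. By Chebyshev's inequality, $\overline R(\pi_{\rm u})\ge\Delta/2$ with probability at least $0.9$ under one prior. Under the other, $\overline R(\pi_{\rm u})\le-\Delta/2$ with probability at least $0.9$. By Step 3, every learner then loses at least $\Delta/2$ with probability at least $1/4$ under one of the priors.

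Thus $\mathrm{Reg}_n\ge\Delta/8-C/\sqrt n$ in all cases. Since $\Delta\ge c\kappa_n^p/\log^pn$, the proof is complete. ∎

## References

- Alon, N., Hanneke, S., Holzman, R., Moran, S. (2021). A theory of PAC learnability of partial concept classes. *FOCS*.
- Athey, S., Wager, S. (2021). Policy learning with observational data. *Econometrica*.
- Ben-Michael, E. (2025). Partial identification via conditional linear programs: estimation and policy learning. arXiv:2506.12215.
- Cai, T. T., Low, M. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*
- Dorn, J., Guo, K. (2023). Sharp sensitivity analysis for inverse propensity weighting via quantile balancing. *JASA*.
- Dorn, J., Guo, K., Kallus, N. (2021). Doubly-valid/doubly-sharp sensitivity analysis for causal inference with unmeasured confounding. arXiv:2112.11449.
- Gopalan, P., Hu, L., Kim, M., Reingold, O., Wieder, U. (2023). Loss minimization through the lens of outcome indistinguishability. *ITCS*.
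- Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.
- Hess, K., Frauen, D., Melnychuk, V., Feuerriegel, S. (2025). Efficient and sharp off-policy learning under unobserved confounding. arXiv:2502.13022.
- Ji, W., Lei, L., Spector, A. (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.
- Kallus, N., Zhou, A. (2018). Confounding-robust policy improvement. arXiv:1805.08593.
- Kitagawa, T., Tetenov, A. (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica*.
- Kong, W., Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.
- Kothari, P., Livni, R. (2018). Improper learning by refuting. *ITCS*.
- Lee, Y., Barber, R. F. (2021). Distribution-free inference for regression: discrete, continuous, and in between. *NeurIPS*.
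- Lepski, O., Nemirovski, A., Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*.
- Mendelson, S., Vershynin, R. (2003). Entropy and the combinatorial dimension. *Invent. Math.*
- Park, S., Lu, W., Yang, S. (2026). Sharp sensitivity bounds and maximin policy learning under violations of principal ignorability. arXiv:2611.33585.
- Robins, J., Li, L., Tchetgen Tchetgen, E., van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*.
- Tan, Z. (2006). A distributional approach for causal inference using propensity scores. *JASA*.
- Timan, A. F. (1963). *Theory of Approximation of Functions of a Real Variable*. Pergamon.
- Trevisan, L., Tulsiani, M., Vadhan, S. (2009). Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*.
- Vadhan, S. (2017). On learning vs. refutation. *COLT*.
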